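# Where the Curse of Dimension Ends for ℓ∞-Robust Learning with Slack on Lipschitz Images of Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization bound of Wen, Li and Jia (2020) for adversarially robust networks contains a covering number that is exponential in the dimension $k$ of the data. We study how far this dependence can be reduced. Inputs have $d$ pixels and are produced from a $k$-dimensional Gaussian by unknown maps that are $\lambda$-Lipschitz in each pixel. The learner is evaluated at $\ell_\infty$ radius $\epsilon-s$ and competes with the best classifier at radius $\epsilon$. For large $d$, $1/d\le s\le\epsilon\le1/8$ and $1\le\lambda/s\le d^{1/8}$, we find a critical dimension $k_*=(\lambda\log d/s)^2$. If $\log d\le k\le k_*$, the sample complexity of learning two separated classes is $(\Theta(k_*/k))^{k/2}$. If $k\gg k_*$, it is subexponential in $k$. For fixed $\lambda/s$ and every $k\ge k_*$, it lies between $\exp(\Omega(\log^2d))$ and $\exp(O(\log^3d))$. The upper bounds allow arbitrary labels. They are attained, though not efficiently, by adversarial training over a finite family of networks that does not depend on the distribution.

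## 1 Introduction

Wen, Li and Jia (2020) view adversarial robustness as a regularizer: a network that must keep its prediction on a ball around each input comes from a smaller hypothesis space. Their Theorem 3.1 bounds the generalization error by a margin term plus a term of order
$$\sqrt{(C_{\mathcal X}/\epsilon)^k/m}.$$
Here $m$ is the sample size and $(C_{\mathcal X}/\epsilon)^k$ is the covering number of a $k$-dimensional data manifold. They go on to study margins in experiments with $\ell_\infty$ adversarial training. The covering term, inherited from Xu and Mannor (2012), is left aside.

That term is where the size of the hypothesis space enters, and it asks for exponentially many samples in $k$. We ask whether $\ell_\infty$ robustness is really so weak a regularizer. Some regularity of the distribution is needed, since well-separated points can be labeled arbitrarily. We therefore take the data to be Lipschitz images of a Gaussian vector, as in Fawzi, Fawzi and Fawzi (2018). The learner knows neither the maps nor the latent vectors.

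**Key results.** Suppose the learner may give up a slack $s$ in the robustness radius. The case $s=\epsilon$ asks only for standard accuracy. Put
$$k_*=(\lambda\log d/s)^2 .$$
Let $m_*$ be the number of samples needed to learn two classes that are more than $2\epsilon$ apart. For large $d$, $1/d\le s\le\epsilon\le1/8$ and $1\le\lambda/s\le d^{1/8}$, we prove the following bounds, with absolute constants $c$ and $C$.

| Latent dimension | Lower bound on $m_*$ | Upper bound on $m_*$ |
|---|---|---|
| $k\le\log d$ | $(c\lambda\sqrt k/s)^k$ | $(C\lambda\sqrt k/s)^k$ |
| $\log d\le k\le k_*$ | $(ck_*/k)^{k/2}$ | $(Ck_*/k)^{k/2}$ |
| $k\ge k_*$ | $e^{ck_*}$ | $(2\min\{k,d\}/k_*)^{Ck_*}$ |

**Implications.** The first row is the covering number of the bulk of the latent space, so in low dimension a covering argument is optimal. In the second row it can be improved by a factor $(\Theta(k/\log d))^k$, and by no more. In the third row exponential growth ends. For fixed $\lambda/s$, quasi-polynomially many samples in $d$ suffice whatever $k$ is, and polynomially many do not.

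### 1.1 Both logarithms in the critical dimension are necessary

We first explain the results informally.

*One logarithm comes from the maximum over pixels.* Rotating the latent vector by an angle $\theta$ towards fresh noise moves each pixel by about $\lambda\theta$. It moves the image by about $\lambda\theta\sqrt{\log d}$ in $\ell_\infty$. We may therefore smooth the generator at $\theta^2\approx s^2/(\lambda^2\log d)$.

*The other comes from the need to get every pixel right.* A smoothed pixel is close in mean square to a polynomial of degree about $\theta^{-2}$. In $\ell_\infty$, however, each pixel may fail only with probability well below $1/d$. This raises the degree to $\theta^{-2}\log d\approx k_*$.

*Rarely active pixels show that the second logarithm is not an artifact.* Cut the latent space into cells of radius $R$, and let a pixel carry a bump with a random sign in each cell. A point is deep enough in its cell to see a bump of height $s$ with probability about $\exp(-ks/(\lambda R))$. With $d$ independent pixels we can afford $R\approx ks/(\lambda\log d)$. This is below the typical distance $\sqrt k$ between samples exactly when $k\lesssim k_*$. A test point then shows only signs that the learner has never seen.

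### 1.2 Outline and contributions

**Outline.** Section 2 gives definitions. Section 3 states the upper bound, and Section 4 states the lower bound and combines the two. Related works are in Appendix A and proofs are in Appendices B and C.

**Contributions.** Within the model and parameter range above:

- We construct one finite family of networks that reproduces, up to the slack, the robust predictions of every classifier on every distribution. The logarithm of its size replaces the covering number in the generalization bound.
- We prove a lower bound for all learners. It matches the upper bound up to the constant in the base for every $k\le k_*$, and it locates the end of exponential growth up to a constant factor.
- We bound the sample complexity independently of the latent dimension, even when that dimension far exceeds $d$.

## 2 Preliminaries

We write $\|\cdot\|$ for the $\ell_\infty$ norm, $|\cdot|$ for the Euclidean norm, and $B(x,r)$ for the closed $\ell_\infty$ ball. The standard Gaussian measure on $\mathbb R^k$ is $\gamma$, and $g\sim\gamma$. Logarithms are natural. The letters $c,C,d_0$ denote positive absolute constants, and $c,C$ may change between statements.

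A classifier is a Borel map from $\mathbb R^d$ to a set of $L$ labels. Probability spaces are completed.

**Definition 1 (Adversarial risk).** The risk of $f$ at radius $r$ is
$$R_r(f)=\Pr\big(f(x')\ne Y\text{ for some }x'\in B(X,r)\big).$$
Its empirical version on $m$ i.i.d. examples is $\widehat R_r(f)$. We call $f$ *$r$-robust at $x$* if it is constant on $B(x,r)$.

Thus $R_0$ is the standard error. As in Wen et al. (2020), robustness at a point does not involve the true label.

**Definition 2 (Smooth law).** A *$(k,\lambda)$-generator* is a map $G:\mathbb R^k\to[0,1]^d$ whose coordinates satisfy $|G_i(z)-G_i(z')|\le\lambda|z-z'|$. The law of $G(g)$ is called *$(k,\lambda)$-smooth*.

Examples include the uniform law on the cube, clipped Gaussians with any covariance, and the outputs of Lipschitz generative networks of any size.

**Definition 3 (Sample complexity).** A distribution is *separated* if $Y\in\{-1,1\}$ is independent of $g$ and $X=G_Y(g)$, where $G_{-1},G_1$ are $(k,\lambda)$-generators whose images are at $\ell_\infty$ distance greater than $2\epsilon$. Let $m_*$ be the least $m$ for which some learner achieves $\mathbb E R_{\epsilon-s}(\hat h)\le1/4$ on every separated distribution.

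Learners may be randomized and may output any classifier.

**Definition 4 (Distance network).** Given finite sets $S_y\subset\mathbb R^d$, the *distance network* predicts the label whose set is nearest in $\ell_\infty$. Empty sets are at infinite distance, and ties are broken in a fixed order.

The score of a label with a nonempty set is $\max_{z\in S_y}\big(-\max_i\max\{x_i-z_i,\,z_i-x_i\}\big)$. It is computed by affine maps and two max-pooling layers.

## 3 A hypothesis space for all robust classifiers

**Assumption 3.1 (Smooth inputs).** The law of $X$ is a mixture of at most $L$ laws, each of which is $(k,\lambda)$-smooth. The conditional law of $Y$ given $X$ is arbitrary.

The assumption permits one generator per class. It restricts the distribution, whereas the covering assumption of Wen et al. restricts only the support.

**Theorem 3.1.** *Let $d\ge d_0$, $L\le d$, $\epsilon\le1$ and $1/d\le s\le\min\{\epsilon,\lambda\}$. Let $V$ be any applicable one of*
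$$V=\begin{cases}(Ck_*/k)^{k/2}&\text{if }\log d\le k\le k_*,\\ (2k/k_*)^{Ck_*}&\text{if }k\ge k_*,\\ d^{\,Ck_*}&\text{for every }k.\end{cases}\tag{1}$$
*There is a set $\mathcal H$ of distance networks, depending only on $d,k,L,\lambda,\epsilon,s$, with $\log|\mathcal H|\le V$, such that the following hold for every distribution satisfying Assumption 3.1.*

*(a) For every classifier $f$ there is $h\in\mathcal H$ with*
$$\Pr\big(f\text{ is }\epsilon\text{-robust at }X,\text{ and }h\ne f(X)\text{ somewhere on }B(X,\epsilon-s)\big)\le 1/d .$$

*(b) Let $\hat h$ minimize $\widehat R_{\epsilon-s}$ over $\mathcal H$. For $0<\eta<1$, with probability at least $1-\eta$,*
$$R_{\epsilon-s}(\hat h)\le\inf_fR_\epsilon(f)+\frac1d+\sqrt{\frac{2V+2\log(2/\eta)}{m}},\tag{2}$$
*where the infimum is over all classifiers.*

*In the third case of (1), $\mathcal H$ does not depend on $k$.*

The bound (2) has $V$ in the place of the covering number. To see the difference, let $k\le d$ and $\epsilon\le\min\{\lambda,1/8\}$, and let the first $k$ pixels be $1/2+\lambda g_i$ clipped to $[0,1]$. Every ball of radius $\epsilon$ then has mass at most $0.8^k$. For $k=d$, covering even half of the data takes $e^{\Omega(d)}$ balls, while $V\le\exp(O(\log^3d))$ for fixed $\lambda/s$.

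The theorem rests on a different kind of cover. We cover the set of possible distributions, and each element of this cover may itself be spread over exponentially many balls.

**Lemma 3.1.** *Take the parameters of Theorem 3.1 and let $d'\le2d$. There are a finite set $\Gamma\subset[0,1]$ and a set $\mathcal N$ of laws on $\Gamma^{d'}$, with $d\log|\mathcal N|\le V$, that have the following property. Every random vector $U\in[0,1]^{d'}$ with a $(k,\lambda)$-smooth law can be coupled to some $\widehat U$ with law in $\mathcal N$ so that*
$$\Pr\big(\|U-\widehat U\|>s/5\big)\le\frac1{2d}.$$

The extra coordinates will record distances to the decision boundary of $f$. These are Lipschitz functions of the latent vector, so they can be treated as additional pixels.

## 4 Limits of the regularization by adversarial robustness

### 4.1 Every learner pays an exponential cost up to the critical dimension

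**Theorem 4.1.** *Let $d\ge d_0$, $0<s\le\epsilon\le1/8$ and $1\le\lambda/s\le d^{1/8}$. Put $q=\min\{k,\log d\}$. Suppose that either*
$$k\le k_*\ \text{ and }\ m\le\Big(\frac{c\lambda q}{s\sqrt k}\Big)^k,\qquad\text{or}\qquad k\ge k_*\ \text{ and }\ m\le e^{ck_*}.$$
*Then for every learner using $m$ examples there is a separated distribution on which $\mathbb E R_{\epsilon-s}(\hat h)\ge2/5$. For this distribution, some distance network is correct and $\epsilon$-robust at every point of both classes.*

With $s=\epsilon$, this is a lower bound on the standard error.

**Robustness on the whole instance space is costly to obtain.** The theorem of Wen et al. assumes that the network is robust at every instance. In a separated distribution each class is connected. A classifier that is robust at every instance and correct on one example of each class therefore makes no errors. By Theorem 4.1 with $s=\epsilon$, no training method can reliably produce such a classifier below the stated sample size.

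### 4.2 The two bounds meet up to the critical dimension

**Corollary 4.1.** *Under the parameter assumptions of Theorem 4.1, suppose also that $s\ge1/d$. Then*
$$\Big(\frac{c\lambda q}{s\sqrt k}\Big)^k\le m_*\le\Big(\frac{C\lambda q}{s\sqrt k}\Big)^k\qquad\text{for }k\le k_*,$$
$$e^{ck_*}\le m_*\le\Big(\frac{2\min\{k,d\}}{k_*}\Big)^{Ck_*}\qquad\text{for }k\ge k_* .$$
*In particular, $\log m_*\ge ck$ for $\log d\le k\le k_*$, whereas $(\log m_*)/k\to0$ as $k/k_*\to\infty$.*

**What is not settled.** For $k\gg k_*$, our bounds on $\log m_*$ differ by a factor of order $\log(2\min\{k,d\}/k_*)$, which is $O(\log d)$. We do not know whether this factor is needed. The constants are large, so the results are asymptotic and make no numerical prediction for benchmark datasets. We also make no claim about running time.

# Appendices

## A Related works

**Generalization through covering numbers.** Xu and Mannor (2012) bound the generalization error using a partition of the instance space. Sokolić et al. (2017) and Wen et al. (2020) apply this to networks and manifold data, and obtain an exponential dependence on $k$. Schreuder, Brunel and Dalalyan (2021) estimate smooth images of a latent cube, at rates whose exponent deteriorates with the latent dimension. We keep the accuracy fixed and let the dimensions grow. Our proofs do not use the theorem of Wen et al., and we do not address its margin term.

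**Robust learning.** Fawzi et al. (2018) use smooth Gaussian generators to limit the robustness that any classifier can have. Schmidt et al. (2018) prove a polynomial gap between standard and $\ell_\infty$-robust sample complexity for two Gaussians. Comparing against a larger radius is the tolerant learning of Ashtiani, Pathak and Urner (2023) and Bhattacharjee et al. (2023). Their bounds require a comparison class of finite VC dimension, while (2) compares with all classifiers.

**Gaussian and product inputs.** Learning through low-degree Hermite approximation was developed by Klivans, O'Donnell and Servedio (2008) and sharpened by Pesenti, Slot and Wiedmer (2026). Lange, Marcussen and Vasilyan (2026) study agnostic learning of robust classifiers under the standard Gaussian. In these works the Gaussian vector is observed. Austin (2016) shows that $\ell_\infty$-Lipschitz functions on products of connected, locally connected spaces are close to functions of few coordinates. Our pixels may be strongly dependent, and we approximate the unknown generator itself.

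**Borrowed techniques.** The rotation argument in Lemma B.1 is due to Maurey and Pisier (Pisier, 1986). Smoothing followed by truncation is standard in the Gaussian learning literature. Lemma B.3 combines the random substitution of Ghazi, Kamath and Raghavendra (2018) with a hypercontractive sampling argument in the spirit of Klartag and Regev (2011).

The pixels in Appendix C adapt tools from metric embeddings. These are random Euclidean partitions (Charikar et al., 1998), randomly signed distances to cell boundaries (Rao, 1999), and padding events of very small probability (Mendel and Naor, 2007). What we add is the sample complexity that these tools yield together, including the critical dimension $k_*$.

## B Proof of Theorem 3.1

### B.1 Gaussian facts

Let $H_\alpha$ be the orthonormal Hermite basis of $L^2(\gamma)$, and write $\|\cdot\|_2$ for the norm of that space. We use three classical facts (see Janson, 1997).

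1. The operator $T_\rho F(x)=\mathbb E F(\rho x+\sqrt{1-\rho^2}\,g)$ multiplies $H_\alpha$ by $\rho^{|\alpha|}$, where $|\alpha|$ is the total degree.
2. For $0<\rho<1$, Mehler's formula gives
$$\sum_\alpha\rho^{|\alpha|}H_\alpha(x)^2=(1-\rho^2)^{-k/2}\exp\Big(\frac{\rho|x|^2}{1+\rho}\Big).$$
3. If $g,g'$ are standard Gaussian vectors with cross-covariance $\rho I$ and $|\rho|\le1$, hypercontractivity gives $\Pr(g\in A,\ g'\in A)\le\gamma(A)^{2/(1+|\rho|)}$.

We also use the fact that a Euclidean ball of radius $a$ in dimension $N$ has a $\delta$-net of size at most $(1+2a/\delta)^N$.

Throughout this appendix,
$$u=\frac s{20},\qquad\theta=\frac u{\lambda\sqrt{6\log d}},\qquad D=\Big\lceil\frac{6\log d}{\theta^2}\Big\rceil=\lceil14400\,k_*\rceil .$$
For $d\ge d_0$, the assumptions give $\theta\le1$, $u^2\ge d^{-3}$ and $k_*\ge\log^2d$. Let $\mathcal P$ be the set of polynomials $P$ on $\mathbb R^k$ of degree at most $D$ with $\|P\|_2\le1$.

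### B.2 Approximating one pixel

**Lemma B.1.** *For every $\lambda$-Lipschitz $F:\mathbb R^k\to[0,1]$ there is $P\in\mathcal P$ with $\gamma(|F-P|>2u)\le3d^{-3}$.*

*Proof.* Let $z$ be an independent copy of $g$, and set $g_t=g\cos t+z\sin t$. For each $t$, the vectors $g_t$ and $\dot g_t$ are independent standard Gaussians. For smooth $F$ and real $\beta$, Jensen's inequality gives
$$\mathbb Ee^{\beta(F(g_\theta)-F(g))}\le\frac1\theta\int_0^\theta\mathbb Ee^{\beta\theta\langle\nabla F(g_t),\dot g_t\rangle}\,dt\le e^{\beta^2\theta^2\lambda^2/2}.$$
Mollification extends this bound to Lipschitz $F$. Conditioning on $g$ and applying Jensen's inequality again gives the same bound for $T_{\cos\theta}F(g)-F(g)$. Hence
$$\gamma(|T_{\cos\theta}F-F|>u)\le2e^{-u^2/(2\theta^2\lambda^2)}=2d^{-3}.$$

Let $P$ be the projection of $T_{\cos\theta}F$ onto the polynomials of degree at most $D$. Then $P\in\mathcal P$. Since $\cos\theta\le e^{-\theta^2/2}$,
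$$\|T_{\cos\theta}F-P\|_2^2\le e^{-D\theta^2}\le d^{-6}.$$
Markov's inequality gives $\gamma(|T_{\cos\theta}F-P|>u)\le d^{-6}/u^2\le d^{-3}$. ∎

**Lemma B.2.** *In each of the first two cases of (1), there is a finite set $\mathcal P_0$ of polynomials with $2d^2\log|\mathcal P_0|\le V$ such that every $P\in\mathcal P$ has some $P_0\in\mathcal P_0$ with $\gamma(|P-P_0|>u)\le5d^{-3}$.*

*Proof.* Put $\delta=d^{-3}$.

*Case $k\ge k_*$.* Take a $\delta$-net of $\mathcal P$ in $L^2(\gamma)$. Markov's inequality gives the required approximation. Moreover,
$$\log|\mathcal P_0|\le\binom{k+D}{D}\log\frac3\delta\le\big(e(1+k/D)\big)^D\log(3d^3).$$
Since $k_*\le D\le Ck_*$ and $k_*\ge\log^2d$, this quantity times $2d^2$ is at most $(2k/k_*)^{Ck_*}$.

*Case $\log d\le k\le k_*$.* A dimension count would give the exponent $k$ instead of $k/2$. We therefore count only the polynomials that matter on $K=\{x:|x|^2\le16k\}$. First,
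$$\gamma(K^c)\le e^{-4k}\,\mathbb Ee^{|g|^2/4}=e^{-4k}2^{k/2}\le d^{-3}.$$

Let $A$ be the linear map $P\mapsto P\mathbf 1_K$ from the polynomials of degree at most $D$ into $L^2(\gamma)$. Mehler's formula with $\rho=D/(D+k)$ bounds its Hilbert–Schmidt norm:
$$\|A\|_{\rm HS}^2=\int_K\sum_{|\alpha|\le D}H_\alpha^2\,d\gamma\le\rho^{-D}(1-\rho)^{-k/2}e^{8k}\le e^{9k}(1+D/k)^{k/2}.$$
Let $E$ be the span of the right singular vectors of $A$ with singular value above $\delta$. Then $\dim E\le d^6e^{9k}(1+D/k)^{k/2}$. Let $\mathcal P_0$ be a $\delta$-net of the unit ball of $E$.

Given $P\in\mathcal P$, choose $P_0\in\mathcal P_0$ within $\delta$ of its projection onto $E$. Then $\|A(P-P_0)\|_2\le2\delta$, so
$$\gamma(|P-P_0|>u)\le d^{-3}+4\delta^2/u^2\le5d^{-3}.$$
Finally, $d\le e^k$ and $1+D/k\le Ck_*/k$. Hence $2d^2\dim E\cdot\log(3d^3)\le(Ck_*/k)^{k/2}$. ∎

### B.3 Removing the latent dimension

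**Lemma B.3.** *Let $\Phi:\mathbb R^k\to\Sigma$ be measurable, where $\Sigma$ is finite. Let $0<\tau<1$, $\Lambda=\log(|\Sigma|/\tau)$ and $n\ge16\Lambda^2/\tau^4$. There is a $k\times n$ matrix $M$ such that, for $a$ uniform on $\{-1,1\}^n$, the laws of $\Phi(Ma/\sqrt n)$ and $\Phi(g)$ are within $2\tau$ in total variation.*

*Proof.* Give $M$ independent standard Gaussian entries. For a fiber $A$ of $\Phi$, set $\alpha=\gamma(A)$ and $\nu(A)=\Pr_a(Ma/\sqrt n\in A)$. Then $\mathbb E\nu(A)=\alpha$.

Suppose that $\alpha\ge\tau/|\Sigma|$. For fixed $a,a'$, the vectors $Ma/\sqrt n$ and $Ma'/\sqrt n$ are standard Gaussians with correlation $\rho=\langle a,a'\rangle/n$. Averaging Fact 3 over independent $a,a'$ gives
$$\mathbb E\nu(A)^2\le\alpha^2\,\mathbb Ee^{2\Lambda|\rho|}.$$
We have $\mathbb E\rho^2=1/n$ and $\mathbb Ee^{4\Lambda|\rho|}\le2e^{8\Lambda^2/n}\le4$. The inequality $e^t-1\le te^t$ and Cauchy–Schwarz now give
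$$\frac{\operatorname{Var}\nu(A)}{\alpha^2}\le2\Lambda\,\mathbb E\big[|\rho|e^{2\Lambda|\rho|}\big]\le\frac{4\Lambda}{\sqrt n}\le\tau^2.$$
So $\mathbb E|\nu(A)-\alpha|\le\tau\alpha$.

The other fibers have total Gaussian mass at most $\tau$, and each satisfies $\mathbb E|\nu(A)-\alpha|\le2\alpha$. The expected total variation distance is therefore at most $3\tau/2$. ∎

### B.4 Proof

**Proof of Lemma 3.1.** Let $\Gamma$ consist of $1$ and the multiples of $u$ in $[0,1]$, so that $|\Gamma|\le d^2$. Let $Q$ round a real number to the nearest point of $\Gamma$, with ties rounded up. If $v\in[0,1]$ and $|t-v|\le3u$, then $|Q(t)-v|\le4u=s/5$.

Write $U=G(g)$, and choose $P_i$ for each $G_i$ by Lemma B.1.

In the first two cases of (1), let $\mathcal N$ consist of the laws of $(Q(P_{0,i}(g)))_{i\le d'}$ with all $P_{0,i}\in\mathcal P_0$. Then $d\log|\mathcal N|\le2d^2\log|\mathcal P_0|\le V$. Choose $P_{0,i}$ for $P_i$ by Lemma B.2, and couple through the same $g$. The failure probability is at most $2d\cdot8d^{-3}\le1/(2d)$.

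In the third case, apply Lemma B.3 to $\Phi=(Q\circ P_i)_{i\le d'}$ with $\tau=d^{-2}$. Here $\Lambda\le d^2/4$, so we may take $n=d^{12}$. Each function $a\mapsto P_i(Ma/\sqrt n)$ is a polynomial of degree at most $D$.

Accordingly, let $\mathcal N$ consist of the laws of $(Q(p_i(a)))_{i\le d'}$, where $a$ is uniform on $\{-1,1\}^n$ and the $p_i$ are arbitrary polynomials of degree at most $D$. This set does not depend on $k$. Coupling $U$ to $\Phi(g)$, and then $\Phi(g)$ to $\Phi(Ma/\sqrt n)$, fails with probability at most $6d^{-2}+2d^{-2}\le1/(2d)$.

It remains to count these laws. The polynomials form a vector space of dimension $N\le(n+1)^D$. The function $Q\circ p$ on the cube is determined by at most $2^nd^2$ fixed comparisons of the form $p(a)\ge t$. A vector space of functions has pseudo-dimension at most its dimension. By Sauer's lemma, the comparisons therefore have at most $(2^nd^2+1)^N$ outcomes (Anthony and Bartlett, 1999). Thus
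$$d\log|\mathcal N|\le2d^2(n+1)^D\log(2^nd^2+1)\le d^{\,Ck_*}.\qquad∎$$

**Proof of Theorem 3.1.** Put $r=s/5$, and take $\mathcal N$ from Lemma 3.1 with $d'=d+L$. Write points of $\Gamma^{d+L}$ as $(x,v)$, with one coordinate $v_y$ for each label.

*Construction of $\mathcal H$.* Fix a tuple $(\nu_1,\dots,\nu_L)\in\mathcal N^L$. Call a family of sets $S_y\subset\Gamma^d$ *admissible* for this tuple if:

- points in different sets are at distance at least $2(\epsilon-3r)$; and
- each $\nu_j$ gives mass at most $1/(2d)$ to the exceptional set
$$\{(x,v):\ v_y\ge\epsilon-r\text{ and }x\notin S_y\text{ for some }y\}.$$

For each tuple that has an admissible family, choose one such family and put its distance network into $\mathcal H$. Then $\log|\mathcal H|\le L\log|\mathcal N|\le V$.

*Choice of a tuple.* Fix a classifier $f$, and let $G^1,\dots,G^L$ generate the mixture components, with repetitions if necessary. Define
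$$\varphi_y(x)=\min\{1,\operatorname{dist}_\infty(x,\{f\ne y\})\}.$$
Each $\varphi_y$ is 1-Lipschitz in $\ell_\infty$. Hence, for $X=G^j(g)$, the vector $(X,(\varphi_y(X))_y)$ has a $(k,\lambda)$-smooth law. Lemma 3.1 couples it to a vector $(\widehat X,\hat v)$ with some law $\nu_j\in\mathcal N$. Say that the coupling *succeeds* if the two vectors are within $r$.

This tuple has an admissible family, namely
$$S_y^f=\{x\in\Gamma^d:\varphi_y(x)\ge\epsilon-3r\}.$$
Indeed, $f=y$ on the open ball of radius $\epsilon-3r>0$ around each point of $S_y^f$. Balls with different labels are disjoint, which gives the first condition. If the coupling succeeds and $\hat v_y\ge\epsilon-r$, then $\varphi_y(\widehat X)\ge\epsilon-3r$. This gives the second condition.

*Part (a).* Let $(S_y)$ be the family that was chosen for this tuple, and let $h$ be its network. In each component, with probability at least $1-1/d$, the coupling succeeds and $(\widehat X,\hat v)$ is not exceptional for $(S_y)$.

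On this event, suppose that $f=y$ on $B(X,\epsilon)$. Then $\hat v_y\ge\epsilon-r$, so $\widehat X\in S_y$. Every $x'\in B(X,\epsilon-s)$ is within $\epsilon-4r$ of $\widehat X$. It is therefore at distance at least $\epsilon-2r$ from every other set, and $h(x')=y$. Averaging over the components proves (a).

*Part (b).* Part (a) gives $\min_{h\in\mathcal H}R_{\epsilon-s}(h)\le\inf_fR_\epsilon(f)+1/d$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$,
$$\max_{h\in\mathcal H}\big|R_{\epsilon-s}(h)-\widehat R_{\epsilon-s}(h)\big|\le\sqrt{\frac{V+\log(2/\eta)}{2m}}.$$
The empirical minimizer loses at most twice this amount. ∎

## C Proofs of Theorem 4.1 and Corollary 4.1

### C.1 The hard distribution

Assume first that $k\le k_*$. Set
$$b=s/\lambda,\qquad R=32\,bk/q,\qquad c_1=10^{-4},$$
and suppose that $m\le\big(c_1q/(b\sqrt k)\big)^k$.

For each pixel $i\le d$, independently draw a Poisson process $Z_i$ in $\mathbb R^k$. Its intensity is chosen so that a Euclidean ball of radius $R$ contains one point on average. For $z\in Z_i$, define the bump
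$$w_{i,z}(x)=\min\Big\{4s,\ \frac\lambda2\Big[\min\{R,\operatorname{dist}(x,Z_i\setminus\{z\})\}-|x-z|\Big]_+\Big\},$$
where distances are Euclidean. The bump is $\lambda$-Lipschitz. It is positive only if $z$ is the unique nearest point of $Z_i$ to $x$ and $|x-z|<R$. For fixed $i$, the sets where the bumps are positive are thus disjoint and open.

Draw independent uniform signs $\sigma_{y,i,z}$ for $y\in\{-1,1\}$, and set
$$W_{y,i}=\sum_{z\in Z_i}\sigma_{y,i,z}\,w_{i,z}.$$
Each $W_{y,i}$ is $\lambda$-Lipschitz, because a segment that joins two different positivity sets passes through a point where all the bumps vanish.

Let $\pi$ be the Euclidean projection onto $B_0=\{x:|x|\le6\sqrt k\}$, and define
$$G_{y,i}(g)=\tfrac12+y(\epsilon-s)+W_{y,i}(\pi g).$$
Since $\epsilon+3s\le1/2$, these maps are $(k,\lambda)$-generators. Let $Y$ be uniform and $X=G_Y(g)$. The two classes use the same bumps with independent signs.

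### C.2 Proof

**Proof of Theorem 4.1.**

*Step 1: the classes are separated.* Fix $x,x'\in B_0$ and a pixel $i$. Consider the event that exactly one point of $Z_i$ lies within $R$ of $x$, and that this point lies within $R-8b$ of $x$. Its probability is
$$e^{-1}\Big(1-\frac{8b}R\Big)^k=e^{-1}\Big(1-\frac q{4k}\Big)^k\ge e^{-1-q/2}\ge\frac1{e\sqrt d}.$$
On this event some bump equals $4s$ at $x$. Using the independent signs,
$$\Pr\big(W_{1,i}(x)=4s\text{ and }W_{-1,i}(x')\le0\big)\ge\frac1{11\sqrt d}.$$
The probability that no pixel has this property is at most $e^{-\sqrt d/11}$.

The ball $B_0$ has a $(b/2)$-net of size at most $(1+24\sqrt k/b)^k$. Since $k\le d^{1/4}\log^2d$ and $1/b\le d^{1/8}$, the logarithm of this size is at most $d^{1/4}\log^3d$. For $d\ge d_0$, a union bound shows that with probability at least $0.99$ every pair of net points has such a pixel.

Moving to the net changes each $W_{y,i}$ by at most $s/2$. On this event, therefore, for all $g,g'\in\mathbb R^k$ there is a pixel $i$ with
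$$G_{1,i}(g)-G_{-1,i}(g')\ge2(\epsilon-s)+3s=2\epsilon+s.\tag{3}$$
The distribution is then separated. Moreover, the distance network built from finite $(s/4)$-nets of the two images is correct and $\epsilon$-robust on both images.

*Step 2: a test point meets no bump seen in training.* Let $g_1,\dots,g_m$ be the latent vectors of the sample, and let $g$ be that of a test point. Let $F$ be the event that $|g|\le5\sqrt k$ and $|g-g_l|>2R$ for every $l$.

The Gaussian density is at most $(2\pi)^{-k/2}$, and the unit ball has volume at most $(2\pi e/k)^{k/2}$. Hence
$$\Pr(|g-g_l|\le2R)\le\big(2R\sqrt{e/k}\big)^k\le\big(106\,b\sqrt k/q\big)^k.$$
Together with Markov's inequality for $|g|^2$, this gives
$$\Pr(F)\ge1-\tfrac1{25}-(106c_1)^k\ge0.94.$$

If $m\ge1$, then $b\sqrt k/q\le c_1$, so $2R<\sqrt k$. On $F$ we then have $|\pi g-\pi g_l|>2R$ for every $l$. This holds also when $g_l\notin B_0$, because in that case $|\pi g_l|=6\sqrt k$. Thus no bump is positive at both $\pi g$ and some $\pi g_l$. For $m=0$ there is nothing to check.

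*Step 3: the attacked test point is independent of its label.* Condition on the Poisson processes, all latent vectors, the training labels and the learner's randomness. Condition also on the signs of all bumps that are positive at some $\pi g_l$. This determines the sample and hence $\hat h$.

The adversary moves $X$ to
$$X^\circ=X-Y(\epsilon-s)(1,\dots,1)\in B(X,\epsilon-s).$$
The $i$th coordinate of $X^\circ$ is $\frac12+W_{Y,i}(\pi g)$. The magnitudes $|W_{Y,i}(\pi g)|$ are fixed by the conditioning and do not depend on $Y$. On $F$, the signs of the nonzero terms are independent and uniform for either value of $Y$.

So on $F$, the point $X^\circ$ is conditionally independent of $Y$, and $\hat h(X^\circ)\ne Y$ with conditional probability $1/2$. The expected risk, averaged over the random generators, is therefore at least $0.47$. Generators that violate (3) contribute at most $0.01$. Hence some generators that satisfy (3) give expected risk at least $0.46$.

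*Step 4: larger dimensions.* Let $k_0=\lfloor c_1^2k_*/e^2\rfloor$. Since $k_*\ge\log^2d$, we have $k_0\ge\log d$ for $d\ge d_0$. In dimension $k_0$, Steps 1–3 apply to every $m\le e^{k_0}$, because
$$\big(c_1\sqrt{k_*/k_0}\big)^{k_0}\ge e^{k_0}.$$
A generator may ignore latent coordinates, so this bound holds for every $k\ge k_0$. Finally, $k_0\ge ck_*$. ∎

**Proof of Corollary 4.1.** The lower bounds are Theorem 4.1.

A separated distribution satisfies Assumption 3.1 with $L=2$, and it has $\inf_fR_\epsilon(f)=0$. Taking $\eta=0.05$ in (2) gives $m_*\le CV$. This proves the upper bounds for $k\ge\log d$. For $k>d$ we use the third case of (1), together with $d\le(d/k_*)^2$.

For $k\le\log d$, use the nearest-neighbor rule in $\ell_\infty$. Partition $\{|x|\le5\sqrt k\}$ into $N\le(1+20\lambda\sqrt k/s)^k$ cells of diameter at most $s/\lambda$. A pair consisting of a label and a cell, of probability $p$, contains the test example and no training example with probability $p(1-p)^m\le1/(em)$. So, except with probability $1/25+2N/(em)$, some training input of the correct class lies within $s$ of $X$.

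In that case every point of $B(X,\epsilon-s)$ is within $\epsilon$ of this input. By separation, it is farther than $\epsilon$ from every input of the other class. Thus $m=4N\le(84\lambda\sqrt k/s)^k$ suffices.

It remains to check the last sentence of the corollary. For $\log d\le k\le k_0$, Steps 1–3 give $m_*\ge e^k$. For $k_0\le k\le k_*$, Step 4 gives $m_*\ge e^{k_0}\ge e^{ck}$. For $k\ge k_*$, the upper bound gives $(\log m_*)/k\le C(k_*/k)\log(2k/k_*)$, which tends to zero as $k/k_*\to\infty$. ∎
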